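# Incrementality Measurement for Advertising Systems under Linkability Loss: An Arcsine Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A lift test must treat each person consistently across devices and sites, but privacy restrictions let a platform link only a fraction $\kappa$ of these identity fragments. This paper determines how accurately person-level lift can then be measured, optimizing over all one-shot designs, private reporting mechanisms, and estimators. For every response model with three closure properties, we characterize the minimax error up to absolute constants. We then evaluate it for responses that are decided, in an arbitrary way, by at most $r$ exposures among any number of fragments. If $\delta$ is the error scale of an ordinary test with perfect linking, the minimax error has exact order

$$\delta^{\omega}\,(\log 1/\delta)^{(r-1/2)(1-\omega)},\qquad \omega=\frac2\pi\arcsin\frac{\kappa}{2-\kappa}.$$

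Any loss of linkability therefore changes the exponent of the sample complexity. Up to logarithms, the required sample size is squared at $\kappa\approx0.83$ and cubed at $\kappa=2/3$. The lower bound holds even if the true identity graph is revealed after the campaign. An explicit design attains it from two noisy counts.

## 1 Introduction

Shekhar and Howard [1] ask which incrementality claims survive privacy-induced signal loss. Their framework starts from a clean randomized experiment and returns a certified, rejected, or unresolved decision. Match rate, attribution window, and linkability enter through one retention multiplier. When that multiplier is known, it changes only the constant in the usual inverse-square sample complexity.

A platform that cannot link a person's devices, however, cannot run the clean experiment. Ads served to anonymous devices contaminate the control group. If those ads are withheld, the treated group receives only part of the campaign. The question is what can be certified when the experiment itself must be designed under linkability loss.

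This paper makes four contributions. **First**, we characterize the minimax error and the certification frontier over all designs, for a general family of response models. **Second**, we prove the arcsine law above, including its logarithmic factor. The same exponent governs the triggering model and every class of responses decided by a fixed number of exposures. **Third**, we show that the exponent persists for $r=o(\log(1/\delta))$ and that consistency fails once $r$ exceeds a constant multiple of $\log(1/\delta)$. **Fourth**, we give a rate-optimal design with finite-sample certificates.

## 2 Related Work

**Identity fragmentation**: Coey and Bailey [2] derive attenuation corrections for cookie-level experiments under symmetry assumptions. Lin and Misra [3] show that the bias cannot be signed in general and that partial linking can worsen it. Shankar et al. [4] identify global effects given a superset of each unit's neighbors. Our platform knows only a random subset of each person's fragments.

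**Minimax design under interference**: Kandiros, Harshaw, and Sävje [5] study all-design minimax risk on a known network. Karwa and Airoldi [6] show, among other results, that not knowing cluster memberships at the design stage can cost a factor exponential in cluster size. We treat partly known memberships and obtain matching rates that are uniform in cluster size. Our design uses randomized saturation [7]. Extrapolation in the saturation level is due to Cortez, Eichhorn, and Yu [8], who assume low polynomial degree and note that this generally excludes threshold and saturating responses. Both are covered here.

**Optimal recovery and analytic continuation**: We use the modulus-of-continuity duality of Donoho [9] and Elfving's idea of reading a design from a signed measure [10]. Complex analysis has been used to evaluate such moduli in population recovery and species problems [11, 12]. The closest analytic result is that of Brown and Grabovsky [13], who find an arcsine exponent for deterministic extrapolation of completely monotone functions. Harmonic-measure rates also arise in extrapolation beyond covariate overlap [14]. Our $\omega$ is the classical harmonic measure of a radial slit, and our kernel is a Carleman formula [15]. The new steps are the reduction from arbitrary designs, the derivation of analyticity from the response model, and the matching logarithmic factors.

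## 3 Problem Setup

There are $n$ persons in $M\ge1$ markets of equal size. Person $i$ has $k_i\ge1$ fragments, such as devices or site-specific identifiers. The numbers $k_i$ are unknown and unbounded. A vector $z\in\{0,1\}^{k_i}$ records which fragments receive the campaign, and $\mu_i(z)$ is the resulting conversion probability. The estimand is the lift of a full launch:

$$\Delta=\frac1n\sum_{i=1}^n\{\mu_i(\mathbf 1)-\mu_i(\mathbf 0)\}.$$

Each $\mu_i$ belongs to a known *response model* $\mathcal Y$, which is a family of functions $\{0,1\}^k\to[0,1]$, $k\ge1$. We call $\mathcal Y$ *admissible* if:

1. it is convex for each $k$;
2. it is closed under replacing each argument by a coordinate of a new binary vector or by $0$;
3. it contains the constant $1$ and every disjunction $z_1\vee\dots\vee z_k$.

These conditions allow latent types, merged or ineffective fragments, and persons who convert after any single exposure.

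Our main examples form a chain $\mathcal Y_0\subset\mathcal Y_1\subset\cdots$ of admissible models.

- $\mathcal Y_0$ consists of mixtures of the constants $0,1$ and disjunctions over subsets of fragments. This is the triggering model [16]. It includes nonnegative additive effects and independent chances of conversion at each exposure.
- For $r\ge1$, $\mathcal Y_r$ consists of mixtures of decision trees that inspect fragments one at a time, stop no later than the $r$-th treated fragment they find, and output any value in $[0,1]$.

Thus $\mathcal Y_r$ contains every function of the first $r$ or the last $r$ treated fragments, every frequency threshold up to $r$, and every response of a person with at most $r$ fragments. It requires neither monotonicity nor low degree.

## 4 Linkability and Reporting Ambiguity Sets

The parameters $\kappa\in(0,1)$, $q\in(0,1]$, $\eta,\gamma\in[0,1)$, and $\varepsilon\in(0,\infty]$ are known.

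**Assumption 1 (Partial linking).** Fragment $j$ of person $i$ is linked independently with an unknown probability $\kappa_{ij}\in[(1-\eta)\kappa,\kappa]$. The platform sees a list of linked fragments for each person and a list of the remaining, *anonymous*, fragments for each market. Lists are independently and uniformly shuffled, and entries carry no other information. A design is any randomized rule that assigns treatments to list entries.

Let $Z_i$ be the resulting treatment vector of person $i$. Let $W$ collect the lists, the design's randomness, the true owner of every fragment, and all the $Z_i$.

**Assumption 2 (Lossy private reporting).** Given $W$, the recorded conversions are independent, with

$$\widetilde Y_i\sim\mathrm{Bernoulli}\big(q_i(Z_i)\mu_i(Z_i)\big),\qquad q_i(z)\in[(1-\gamma)q,\,q].$$

The output may be any randomized function of $(W,\widetilde Y)$ that, for each fixed $W$, is $\varepsilon$-differentially private with respect to changing one $\widetilde Y_i$.

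A *world* is a choice of all $k_i,\mu_i,\kappa_{ij},q_i$. The minimax error is

$$R=\inf_{\text{design, output}}\ \sup_{\text{worlds}}\ \mathbb E|\widehat\Delta-\Delta|.$$

Access to $W$ only strengthens the lower bounds. Our procedure never uses the ownership of anonymous fragments.

The retention multiplier of [1] corresponds to $q$, and its ambiguity to $\gamma$. These reporting losses combine with privacy noise into one scale,

$$\delta=\gamma+\frac1{\sqrt{qn}}+\frac1{\varepsilon qn}.$$

**Dose curves**: Let $\bar f$ be the multilinear extension of $f$. The *dose curve* $t\mapsto\bar f(t,\dots,t)$ is the mean response when fragments are treated independently with probability $t$. Let $\mathcal F$ be the set of dose curves of $\mathcal Y$, and put $\mathcal D=\mathcal F-\mathcal F$. Both sets are convex and contain $0$. Define

$$\Omega_\kappa(\delta)=\sup\Big\{h(1)-h(0):\ h\in\mathcal D,\ \sup_{[0,\kappa]}|h|\le\delta\Big\},$$

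$$\Psi(\eta)=\sup\big\{|f(\mathbf 1)-\bar f(c)|:\ f\in\mathcal Y,\ c_j\in[1-\eta,1]\text{ for all }j\big\}.$$

The first is the cost of extrapolating from doses in $[0,\kappa]$. The second is the cost of unknown heterogeneity in link rates.

## 5 Optimal Incrementality Bounds

### 5.1 The certification frontier over all designs

**Theorem 5.1 (All-design frontier).** Let $\mathcal Y$ be admissible, let $qn\ge1$, and put $\mathcal E=\Omega_\kappa(\delta)+\Psi(\eta)$. There is an absolute constant $c>0$ such that the following hold.

1. $c\min\{\mathcal E,1/M\}\le R\le2\mathcal E$.
2. For $\alpha\in(0,1)$, Algorithm 1 with a suitable measure gives a $(1-\alpha)$ confidence interval of radius at most $3\log(4/\alpha)\,\mathcal E$, valid in every world.
3. Let $M=1$, $b\in(0,1/2]$, and $\alpha\le1/8$. Suppose a procedure certifies $\Delta>b$ with probability at most $\alpha$ whenever $\Delta\le b$. Then in some world with $\Delta\ge b+cb\,\mathcal E$, it certifies with probability at most $1/2$.

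The lower bound rests on a dichotomy. A design that treats a noticeable share of a market's anonymous fragments reaches everyone in that market, so it loses the market's baseline. A design that avoids this gives nobody a dose much above $\kappa$. As a result, randomizing across markets cannot improve the rate when $M\le1/\mathcal E$.

### 5.2 The arcsine law

Put

$$a=\frac{\kappa}{2-\kappa},\qquad \theta=\arccos a,\qquad \omega=1-\frac{2\theta}{\pi}=\frac2\pi\arcsin a,\qquad L=\log\frac1\delta .$$

**Theorem 5.2 (Arcsine law).** Let $\mathcal Y=\mathcal Y_r$ with $r\ge0$, and let $\delta\le1/2$. With constants depending only on $\kappa$ and $r$,

$$\Omega_\kappa(\delta)\asymp\Phi:=\delta^\omega L^{(r-1/2)(1-\omega)},\qquad \eta\le\Psi(\eta)\le\max\{r,1\}\,\eta .$$

Consequently, if $M=1$ or $M\le1/(\Phi+\eta)$, then

$$\boxed{\,R\asymp\delta^\omega L^{(r-1/2)(1-\omega)}+\eta.\,}$$

The lower bound of order $\Phi$ already holds when every link probability equals $\kappa$ and every person is known to have exactly $k$ fragments, for any $k\ge C_\kappa\log^3 n$.

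When sampling error dominates, accuracy $\tau$ requires $qn$ of order $\tau^{-2/\omega}$, up to logarithms.

| Linkability $\kappa$ | $0.99$ | $0.95$ | $0.90$ | $2\sqrt2-2$ | $2/3$ | $0.50$ |
|---|---|---|---|---|---|---|
| Error exponent $\omega$ | $0.873$ | $0.720$ | $0.610$ | $1/2$ | $1/3$ | $0.216$ |
| Sample exponent $2/\omega$ | $2.29$ | $2.78$ | $3.28$ | $4$ | $6$ | $9.24$ |

When $\gamma=\eta=0$, lift is estimable at a polynomial rate for every $\kappa>0$, however many fragments people have. The root-$n$ rate is unattainable for every $\kappa<1$.

The layers also interact. Retention ambiguity gives an identification floor of order $\gamma$ in [1]. Partial linking raises this floor to $\gamma^\omega$, up to logarithms. Ambiguity in the link rates is not amplified.

### 5.3 How much response structure is needed

**Proposition 5.3 (Range of the law).** Let $\delta\le1/2$.

1. For $\mathcal Y_r$ with $1\le r\le\omega L/2$, we have $\Omega_\kappa(\delta)\le C_\kappa\delta^\omega(eL/r)^r$. Hence $\Omega_\kappa(\delta)=\delta^{\omega+o(1)}$ when $r=o(L)$.
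2. For $\mathcal Y_r$ with $r\ge L/\log(1/\kappa)$, we have $\Omega_\kappa(\delta)\ge1$.
3. For the model of all monotone submodular responses, $\Omega_\kappa(\delta)\ge1-\kappa$.

By Theorem 5.1, no procedure is uniformly consistent in the last two cases when $M$ is fixed. In particular, assuming diminishing returns is not enough.

## 6 Optimal Certification Algorithm

For a nonzero finite signed measure $\nu$ on $[0,\kappa]$, write

$$V=|\nu|([0,\kappa]),\qquad \beta=\sup_{F\in\mathcal F}\Big|F(1)-F(0)-\int F\,d\nu\Big|.$$

**Algorithm 1: Two-cell saturation test.** The inputs are $\nu$, a threshold $b$, and a level $\alpha$.

1. Leave every anonymous fragment untreated.
2. Independently for each person, draw a dose $T_i\sim|\nu|/V$. Let $A_i=(d\nu/d|\nu|)(T_i)\in\{\pm1\}$.
3. Treat each linked fragment of person $i$ independently with probability $T_i/\kappa$.
4. Release $S_\pm=\sum_{i:A_i=\pm1}\widetilde Y_i+\xi_\pm$, where $\xi_\pm$ are independent Laplace variables of scale $1/\varepsilon$.
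5. With $\ell=\log(4/\alpha)$, compute
$$\widehat\Delta=\frac{V(S_+-S_-)}{qn},\qquad \mathrm{Rad}=\Psi(\eta)+\beta+V\Big[\gamma+\sqrt{\frac{2\ell}{qn}}+\Big(\frac43+\frac2\varepsilon\Big)\frac{\ell}{qn}\Big].$$
6. Apply the three-state rule of [1]. Certify if $\widehat\Delta-\mathrm{Rad}>b$, reject if $\widehat\Delta+\mathrm{Rad}\le b$, and otherwise report unresolved.

For $\nu=0$, set $\widehat\Delta=0$ and $V=0$.

For $\mathcal Y_r$, a rate-optimal measure is explicit. Define

$$t(y)=\frac{2a}{a+\cosh y},\qquad K_N(y)=\frac{\cosh y}{a}\cdot\frac{\exp\{iN(y-i\theta)-(y-i\theta)^2\}}{2\pi i\,(y-i\theta)}.$$

The map $t$ sends $\mathbb R$ onto $(0,\kappa]$. Define $\nu_N$ by

$$\int F\,d\nu_N=\int_{\mathbb R}F(t(s))\operatorname{Re}K_N(s)\,ds-F(0),\tag{1}$$

and, for small $\delta$, choose $N\ge1$ to solve

$$N^{r-1/2}e^{-\pi N/2}=\delta.\tag{2}$$

The two cells are then interlaced bands of doses. Since $|\nu_N([0,\kappa])|\le\beta\to0$ and $V\ge1$, each cell holds about half of the population. A minimum cell size below $n/3$ therefore suppresses nothing, with probability tending to one.

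## 7 Discussion

A conventional test treats all or none of a person's linked fragments. With anonymous traffic untreated and $\eta=0$, it estimates $F(\kappa)-F(0)$ for the average dose curve $F$. Even in $\mathcal Y_0$, this ranges from $\kappa\Delta$ to nearly $\Delta$, so no multiplier corrects it.

The lower bounds also separate linking at delivery from linking at attribution. They allow the analyst the complete identity graph once the ads have been served. A clean room or private attribution protocol can improve $\delta$, but it cannot improve $\omega$.

## 8 Limitations and Future Work

The results are worst-case theory for one-shot experiments, and no empirical evaluation is offered. Links are assumed independent, with probabilities in a known interval. If the number of fragments is bounded by a fixed $k$, polynomial extrapolation restores the rate $\delta$, with a constant that grows with $k$.

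The lower bound allows effects to differ across markets. If $\lceil1/\kappa\rceil$ markets were known to share a dose curve up to an additive constant, their observable dose ranges could cover $[0,1]$. The exact rate for $M\gg1/\mathcal E$ remains open, as does the exponent when $r$ is proportional to $L$.

## 9 Conclusion

Match loss, attribution windows, retention ambiguity, and privacy noise determine an error scale $\delta$. Linkability determines the power of $\delta$ that any experiment can achieve. For responses decided by boundedly many exposures, that power is $\frac2\pi\arcsin\frac{\kappa}{2-\kappa}$, and a two-cell saturation test attains it.

## Appendix A. Supporting Results and Proofs

Write $\Lambda h=h(1)-h(0)$ for a curve, $\Lambda f=f(\mathbf 1)-f(\mathbf 0)$ for a response, and $|z|=\sum_jz_j$.

We use one consequence of admissibility repeatedly. Let $f\in\mathcal Y$ have $m$ arguments. If $\tau_1,\dots,\tau_m$ are linear forms, each with nonnegative coefficients summing to at most one, then

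$$z\mapsto\bar f(\tau_1(z),\dots,\tau_m(z))\quad\text{belongs to }\mathcal Y.\tag{3}$$

To see this, replace argument $j$ independently by a random coordinate of $z$, chosen according to the coefficients of $\tau_j$, or by $0$ with the remaining probability. Then average.

### A.1 Proof of the upper bounds in Theorem 5.1

**Choice of measure.** Let $p$ be the Minkowski functional of the symmetric convex set $\mathcal D$. Give $\operatorname{span}\mathcal D\times C[0,\kappa]$ the seminorm $\max\{p(h_1),\|h_2\|_\infty/\delta\}$. On the diagonal subspace, the functional $(h,h)\mapsto\Lambda h$ has norm at most $\Omega_\kappa(\delta)$.

By the Hahn–Banach and Riesz theorems, it extends to $\Lambda_1h_1+\int h_2\,d\nu$ with $\|\Lambda_1\|+\delta V\le\Omega_\kappa(\delta)$. Since $\mathcal F\subset\mathcal D$, we have $\beta\le\|\Lambda_1\|$. Hence

$$\beta+\delta V\le\Omega_\kappa(\delta).\tag{4}$$

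**Bias.** Put $c_{ij}=\kappa_{ij}/\kappa$. Given $T_i=t$, the fragments of person $i$ are treated independently with probabilities $c_{ij}t$. The conditional mean of $\mu_i(Z_i)$ is therefore $G_i(t)=\bar\mu_i(tc_i)$, which lies in $\mathcal F$ by (3). Also $G_i(0)=\mu_i(\mathbf 0)$ and $|G_i(1)-\mu_i(\mathbf 1)|\le\Psi(\eta)$.

The expectation of $VA_i\widetilde Y_i/q$ is within $V\gamma$ of $\int G_i\,d\nu$. Thus

$$|\mathbb E\widehat\Delta-\Delta|\le\Psi(\eta)+\beta+V\gamma.$$

**Fluctuation.** The variables $A_i\widetilde Y_i$ are independent, lie in $[-1,1]$, and have variance at most $q$. Also $\mathbb E|\xi_\pm|=1/\varepsilon$. Hence $\mathbb E|\widehat\Delta-\Delta|\le\Psi(\eta)+\beta+2V\delta$, which is at most $2\mathcal E$ by (4).

By Bernstein's inequality, $\sum_iA_i\widetilde Y_i$ is within $\sqrt{2qn\ell}+4\ell/3$ of its mean with probability at least $1-\alpha/2$. Each $|\xi_\pm|$ exceeds $\ell/\varepsilon$ with probability at most $\alpha/4$. This proves coverage for every $\nu$.

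Finally, $qn\ge1$ and $\ell\ge\log4$ give $\mathrm{Rad}\le\Psi(\eta)+\beta+3\ell V\delta$. By (4), this is at most $3\ell\mathcal E$. ∎

### A.2 Proof of the lower bounds in Theorem 5.1

**Lemma A.1 (Exposure dichotomy).** Let $0<\zeta\le(1-\kappa)/4$. Suppose every person has $k\ge\zeta^{-2}\log(32n)$ fragments. Under any design, with probability at least $15/16$, one of the following holds.

- **(D)** Every person has at most $(\kappa+\zeta)k$ linked fragments and at most $2\zeta k$ treated anonymous fragments.
- **(S)** In some market, every person has a treated fragment.

*Proof.* By Hoeffding's inequality, the bound on linked fragments fails for some person with probability at most $ne^{-2\zeta^2k}$. When it holds, everyone has at least $\zeta k$ anonymous fragments.

Condition on the link indicators and on the treatments assigned to list positions. In each market, the treated anonymous fragments form a uniformly random subset of the pool, of some fixed proportion $p$.

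If $p\le\zeta$, a given person has more than $2\zeta k$ of them with probability at most $e^{-2\zeta^2k}$, because Hoeffding's inequality also holds without replacement [17]. If $p>\zeta$, a given person has none with probability at most $(1-\zeta)^{\zeta k}\le e^{-\zeta^2k}$.

These exceptional events have total probability at most $2ne^{-\zeta^2k}\le1/16$. Outside them, (D) holds if every market has $p\le\zeta$, and (S) holds otherwise. ∎

**Lemma A.2 (Indistinguishable responses).** Fix $k$, the link probabilities, and $f_\pm\in\mathcal Y$ on $k$ fragments with $g=\Lambda f_+-\Lambda f_-\in(0,1]$. Suppose that under every design, with probability at least $7/8$, either (S) holds or

$$\textbf{(I)}\qquad\max_i|f_+(Z_i)-f_-(Z_i)|\le\delta/40 .$$

Then $R\ge\min\{g,1/M\}/24$, and part 3 of Theorem 5.1 holds with $bg/4$ in place of $cb\,\mathcal E$.

*Proof.* Let $b\in(0,1/2]$, $w=b/4$, and $\lambda=b-w-w\Lambda f_-\in[b/2,b]$. For $\sigma\in\{+,-\}$ and $\chi\in\{0,1\}^M$, give every person in market $m$ the response

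$$\mu^{\sigma,\chi}(z)=\frac1{16}+wf_\sigma(z)+w\max\{\chi_m,z_1,\dots,z_k\}+\lambda\frac{|z|}{k}.$$

This response belongs to $\mathcal Y$ and takes values in $[1/16,13/16]$. The lift is

$$\Delta^{\sigma,\chi}=b+wg\,\mathbf 1\{\sigma=+\}-\frac wM\sum_m\chi_m .$$

The law of $W$ is the same in all these worlds.

*Flipping $\sigma$ on (I).* The realized conversion probabilities change by at most $\rho=\delta/320$. We choose retention so that the conditional law of the output changes by at most $1/8$ in total variation. At least one of the three terms of $\delta$ is $\delta/3$ or more, and we use the first case that applies.

- If $\gamma\ge\delta/3$, set
$$q_i(z)=q\max\Big\{1-\gamma,\ \frac{\min\{\mu^{+,\chi}(z),\mu^{-,\chi}(z)\}}{\mu^{\sigma,\chi}(z)}\Big\}.$$
On (I), the ratio at $Z_i$ is at least $1-16\rho\ge1-\gamma$. The two laws of $\widetilde Y$ therefore coincide.
- If $(qn)^{-1/2}\ge\delta/3$, set $q_i\equiv q$. The Bernoulli bound $\mathrm{KL}(p\|p')\le(p-p')^2/\{p'(1-p')\}$ gives total divergence at most $(256/3)qn\rho^2<1/100$. Pinsker's inequality gives the claim.
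- If $(\varepsilon qn)^{-1}\ge\delta/3$, set $q_i\equiv q$ and use the coupling argument of [18]. The two outcome vectors can be coupled at expected Hamming distance at most $qn\rho$. Inputs at distance $d$ give outputs within total variation $1-e^{-\varepsilon d}\le\varepsilon d$. The output laws are thus within $\varepsilon qn\rho\le3/320$.

*Flipping $\chi_m$ on (S).* The response and the retention depend on $\chi_m$ only in market $m$ and only at $z=\mathbf 0$. If everyone in that market is exposed, flipping $\chi_m$ leaves the conditional output law unchanged.

*Estimation.* Take $b=1/2$ and a uniform prior on $(\sigma,\chi)$. Two equally likely worlds with targets $d$ apart and output laws at total variation $v$ force mean absolute error at least $d(1-v)/2$.

Condition on $W$ and pair the worlds by the appropriate flip. The Bayes error is at least $7wg/16$ on (I) and at least $w/(2M)$ on (S). Hence

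$$R\ge\frac78\cdot\frac7{16}\cdot\frac18\min\{g,1/M\}\ge\frac1{24}\min\{g,1/M\}.$$

*Certification.* Let $M=1$. The worlds $(-,0)$ and $(+,1)$ have lift at most $b$, while $(+,0)$ has lift $b+wg$. Compare $(+,0)$ with $(-,0)$ on (I), and with $(+,1)$ on (S). Its certification probability is at most $(\alpha+1/8)+\alpha+1/8\le1/2$. ∎

It remains to construct one pair $f_\pm$ for each term of $\mathcal E$.

**The extrapolation term.** Let $h$ be feasible for $\Omega_{\kappa+3\zeta}(\delta)$, with $\Lambda h>0$. Write $h/40=F_+-F_-$ with $F_\pm\in\mathcal F$. Set $f_\pm(z)=F_\pm(|z|/k)$, which belongs to $\mathcal Y$ by (3), and let all link probabilities equal $\kappa$.

On (D), $|Z_i|/k\le\kappa+3\zeta$ for every $i$, so (I) holds. Lemma A.2 applies with $g=\Lambda h/40\le1$. Thus, using only worlds with exactly $k\ge\zeta^{-2}\log(32n)$ fragments per person,

$$R\ge c\min\{\Omega_{\kappa+3\zeta}(\delta),1/M\}.\tag{5}$$

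If $h$ is feasible for $\Omega_\kappa(\delta)$, continuity makes $h/2$ feasible for $\Omega_{\kappa+3\zeta}(\delta)$ once $\zeta$ is small. Lemma A.2 therefore applies with some $g\ge\Omega_\kappa(\delta)/160$.

**The heterogeneity term.** Suppose $\eta>0$. Choose $f\in\mathcal Y$ with $m$ arguments and $c\in\{1-\eta,1\}^m$ such that $|f(\mathbf 1)-\bar f(c)|\ge\Psi(\eta)/2$. Vertices suffice because $\bar f$ is multilinear.

Give each person $k/2$ *high* fragments with link probability $\kappa$ and $k/2$ *low* fragments with link probability $(1-\eta)\kappa$. Let $\tau_H(z)$ and $\tau_L(z)$ be the treated fractions of the two halves.

Define $f_\pm$ through (3). Where $c_j=1$, both use $\tau_H$ as argument $j$. Elsewhere, $f_+$ uses $\tau_L$ and $f_-$ uses $(1-\eta)\tau_H$. Then

$$|\Lambda f_+-\Lambda f_-|=|f(\mathbf 1)-\bar f(c)|,\qquad|f_+-f_-|\le m\,|\tau_L-(1-\eta)\tau_H|.$$

Let $s$ be the fraction of a person's linked list that the design treats, and let $\ell_H,\ell_L$ be the numbers of linked high and low fragments. Condition as in Lemma A.1. Because the list is shuffled, the numbers of treated linked high and low fragments are hypergeometric, with means $s\ell_H$ and $s\ell_L$ and variances at most $k$.

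The counts $\ell_H,\ell_L$ are binomial. Linked fragments therefore contribute $s\kappa+O_P(k^{-1/2})$ to $\tau_H$ and $s(1-\eta)\kappa+O_P(k^{-1/2})$ to $\tau_L$, uniformly over designs. On (D), anonymous fragments contribute at most $4\zeta$ to each.

With $n,m,\delta$ fixed, take $\zeta$ small and then $k$ large. Then (D) implies (I) outside an event of probability at most $1/16$. After swapping $f_\pm$ if necessary, Lemma A.2 applies with $g\ge\Psi(\eta)/2$.

The larger of the two gaps is at least a constant multiple of $\mathcal E$. This proves the lower bounds in parts 1 and 3. ∎

### A.3 Two lemmas for the arcsine law

Write $P_d(t)=t^r(1-t)^d$. For $r\ge1$, put $b_d=\binom{d+r-1}{d}$, so that $(1+d)^{r-1}/(r-1)!\le b_d\le(1+d)^{r-1}$.

**Lemma A.3 (Dose curves of $\mathcal Y_r$).** Let $r\ge1$. Every $F\in\mathcal F$ has an expansion

$$F(t)=\sum_{d\ge0}v_db_dP_d(t),\qquad v_d\in[0,1],\quad|1-t|<1.\tag{6}$$

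Conversely, every finite sum $\sum_{d\le D}v_db_dP_d$ with $v_d\in[-1,1]$ lies in $\mathcal D$.

*Proof.* It suffices to consider one tree that repeats no query. At dose $t\in(0,1]$, its answers are an initial segment of an infinite i.i.d. Bernoulli$(t)$ sequence. The output is determined by this sequence up to its $r$-th one.

There are $b_d$ such prefixes with $d$ zeros, each of probability $P_d(t)$. Let $v_d$ be the average output over them. This gives (6) on $(0,1]$, and both sides are analytic in the disc.

For the converse, scan $D+r$ fragments in order. Output $\max\{v_d,0\}$ if the $r$-th treated fragment comes after exactly $d$ untreated ones, and output $0$ if there is no $r$-th treated fragment. Subtract the same construction for $-v_d$. ∎

The change of variable

$$x=1-t(y)=\frac{\cosh y-a}{\cosh y+a}$$

maps the strip $|\operatorname{Im}y|<\pi/2$ onto the unit disc. It sends $\mathbb R$ onto $[1-\kappa,1)$ and $i\theta$ to $0$. The boundary point $x=e^{i\varphi}$, $0<\varphi<2\pi$, corresponds to $y=s(\varphi)+i\pi/2$, where

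$$s(\varphi)=\operatorname{arcsinh}\big(a\cot(\varphi/2)\big).$$

Write $\hat g(d)=\frac1{2\pi}\int_0^{2\pi}g(\varphi)e^{-id\varphi}\,d\varphi$. In the rest of A.3 and in A.4, constants depend only on $\kappa$ and $r$, and are locally uniform in $\kappa\in(0,1)$.

**Lemma A.4 (Fourier coefficients).** Let $N\ge1$.

(a) If $B\in C^1[0,2\pi]$, $B(\pi)=0$, and $g=Be^{\pm iNs}$, then $\sup_d|\hat g(d)|\le C\|B'\|_\infty N^{-1/2}$.

(b) Let $j\ge1$. If $g$ is periodic, with $\|g\|_2\le A$ and weak derivative satisfying $\|g^{(j)}\|_2\le AN^j$, then

$$\sum_d(1+|d|)^{j-1}|\hat g(d)|\le C_jAN^{j-1/2}.$$

*Proof.* (a) With $S=\sin(\varphi/2)$,

$$s'(\varphi)=-\frac{a}{2S\sqrt{a^2+(1-a^2)S^2}}.\tag{7}$$

The derivative of the right side with respect to $S$ is at least $a/2$. Hence

$$|s''(\varphi)|\ge\frac a4|\cos(\varphi/2)|\ge\frac a{4\pi}|\varphi-\pi|.$$

Van der Corput's lemma [19] states that $|\int_Ie^{i\phi}|\le8\lambda^{-1/2}$ for a smooth real phase with $|\phi''|\ge\lambda$ on an interval $I$. For $u\in(\pi,2\pi)$ and every $d$, it gives

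$$\Big|\int_u^{2\pi}e^{\pm iNs(\varphi)-id\varphi}\,d\varphi\Big|\le C\{N(u-\pi)\}^{-1/2}.$$

Write $B(\varphi)=\int_\pi^\varphi B'(u)\,du$ and exchange the integrals. Since $(u-\pi)^{-1/2}$ is integrable, the interval $(\pi,2\pi)$ contributes at most $C\|B'\|_\infty N^{-1/2}$. The same argument applies on $(0,\pi)$.

(b) By Cauchy–Schwarz, the sum is at most

$$N^{j-1}\Big(\sum_d(1+|d|/N)^{-2}\Big)^{1/2}\Big(\sum_d(1+|d|/N)^{2j}|\hat g(d)|^2\Big)^{1/2}.$$

The first inner sum is $O(N)$. The second is at most $C_jA^2$ by Parseval's identity. ∎

### A.4 Proof of Theorem 5.2

Since $\delta\le\Omega_\kappa(\delta)\le2$, we may assume that $\delta$ is small. Then (2) has a solution $N\ge1$ with $N\asymp L$, and

$$N^{r-1/2}e^{-N(\pi/2-\theta)}=\delta e^{N\theta}=\delta^\omega N^{(r-1/2)(1-\omega)}\asymp\Phi.\tag{8}$$

**Upper bound on $\Omega$.** By (1), the bias of $\nu_N$ on a curve $F$ is

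$$\mathcal B(F)=F(1)-\int_{\mathbb R}F(t(s))\operatorname{Re}K_N(s)\,ds .$$

On the strip $0\le\operatorname{Im}y\le\pi/2$, the map $t$ is analytic and $|t|\le2$. The kernel $K_N$ has Gaussian decay there. Its only pole is at $i\theta$, with residue $1/(2\pi i)$, and $t(i\theta)=1$. For a real polynomial $P$ and $\theta<\psi\le\pi/2$, the residue theorem gives

$$\mathcal B(P)=-\operatorname{Re}\int_{\mathbb R+i\psi}P(t(y))K_N(y)\,dy.\tag{9}$$

Take $P=P_d$ and $\psi=\pi/2$, and change variables to $\varphi$. Then

$$|\mathcal B(P_d)|\le2\pi e^{-N(\pi/2-\theta)}|\hat g(-d)|,$$

where $g=Be^{iNs}$ and

$$B(\varphi)=(1-e^{i\varphi})^r\,K_0\big(s(\varphi)+i\pi/2\big)\,|s'(\varphi)|.$$

We have $B(\pi)=0$ because $\cosh(i\pi/2)=0$. At a small distance $u$ from either endpoint, $|s|=\log(1/u)+O(1)$ and $s^{(j)}=O(u^{-j})$. Each derivative of $K_0(s+i\pi/2)$ is $O(e^{-s^2/2})$. Hence $B$ and all its derivatives vanish faster than any power of $u$. It follows that $g$ is smooth and periodic, with $\|g^{(j)}\|_\infty\le C_jN^j$.

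For $r=0$, every dose curve is a convex combination of $P_0$ and the curves $P_0-P_d$. Thus $\beta\le2\sup_d|\mathcal B(P_d)|$, and we apply Lemma A.4(a).

For $r\ge1$, the terms of (6) are nonnegative on $(0,1]$ and sum to at most one. Dominated convergence gives $\beta\le\sum_db_d|\mathcal B(P_d)|$, and we apply Lemma A.4(b) with $j=r$.

In both cases,

$$\beta\le CN^{r-1/2}e^{-N(\pi/2-\theta)},\qquad V\le1+e^{N\theta}\int_{\mathbb R}|K_0|\le Ce^{N\theta}.$$

By (8), $\Omega_\kappa(\delta)\le2\beta+V\delta\le C\Phi$. Together with A.1, this also shows that $\nu_N$ attains the stated rate.

**Lower bound on $\Omega$.** Define

$$H(x)=e^{-\pi N/2}(1-x^2)\cos(Ny),\qquad\text{where}\quad\cosh y=a\,\frac{1+x}{1-x}.$$

The function $\cosh$ maps $|\operatorname{Im}y|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, and it identifies only $y$ with $-y$. Since $\cos(Ny)$ is even, it is an analytic function of $\cosh y$.

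Thus $H$ is analytic in the unit disc, where $|H(x)|\le|1-x^2|$. It extends continuously to the closed disc, with $H(1)=0$. Because $y$ is real for $x\in[1-\kappa,1)$ and equals $i\theta$ at $x=0$,

$$\sup_{[1-\kappa,1]}|H|\le e^{-\pi N/2},\qquad H(0)\ge\tfrac12e^{-N(\pi/2-\theta)}.\tag{10}$$

The Taylor coefficients $h_d$ of $H$ are real. They are the Fourier coefficients of

$$H(e^{i\varphi})=\tfrac12(1-e^{2i\varphi})\big(e^{-iNs(\varphi)}+e^{-\pi N}e^{iNs(\varphi)}\big).$$

The factor $1-e^{2i\varphi}$ vanishes at $\pi$. By (7), the whole expression is periodic and Lipschitz with constant $O(N)$. Both parts of Lemma A.4 apply and give

$$\sup_d|h_d|\le CN^{-1/2},\qquad\sum_d|h_d|\le CN^{1/2}.\tag{11}$$

We claim that, for a small constant $c_0\in(0,1)$, the function

$$h^\star(t)=c_0N^{r-1/2}\,t^rH(1-t)$$

is a uniform limit on $[0,1]$ of elements of $\mathcal D$.

For $r=0$, use $\sum_dh_d=H(1)=0$ to write

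$$h^\star(t)=-c_0N^{-1/2}\sum_dh_d\{1-(1-t)^d\}.$$

Each curve $1-(1-t)^d$ lies in $\mathcal F$. By (11), the weights have absolute sum at most one when $c_0$ is small. The partial sums therefore lie in $\mathcal D$.

For $r\ge1$, Lemma A.3 reduces the claim to the bound $|h_d|/b_d\le CN^{1/2-r}$. On $|x|=1/2$ we have $|\operatorname{Im}y|\le\pi/2-c_1$ for some $c_1>0$. Cauchy's estimate then gives $|h_d|\le2^{d+1}e^{-c_1N}$.

- For $d\le c_1N$, this is exponentially small in $N$, which suffices.
- For $d>c_1N$, we have $b_d\ge cN^{r-1}$, and (11) gives the bound.

For every $r$, the series converges uniformly because $\sum_d|h_d|<\infty$. This proves the claim.

By (2) and (10), $\sup_{[0,\kappa]}|h^\star|\le c_0\delta<\delta$. Sufficiently long partial sums are thus feasible for $\Omega_\kappa(\delta)$. Since $h^\star(0)=0$, (8) and (10) give

$$\Omega_\kappa(\delta)\ge h^\star(1)\ge\tfrac12c_0N^{r-1/2}e^{-N(\pi/2-\theta)}\ge c\,\Phi.$$

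**The heterogeneity term.** The response $f(z)=z_1$ gives $\Psi(\eta)\ge\eta$. For $r\ge1$, a tree in $\mathcal Y_r$ inspects at most $r$ fragments on input $\mathbf 1$. If each coordinate is erased with probability at most $\eta$, the output changes with probability at most $r\eta$. The case $r=0$ follows from $\mathcal Y_0\subset\mathcal Y_1$. Theorem 5.1 now gives $R\asymp\Phi+\eta$.

**The number of fragments.** Use (5) with $\zeta=(1-\kappa)/(4\log n)$, for which $k\ge C_\kappa\log^3n$ suffices. Replacing $\kappa$ by $\kappa+3\zeta$ changes $\omega$ by $O(1/\log n)$. Since $n^{-1/2}\le\delta\le1/2$, this changes $\Phi$ by a bounded factor. The constants above are locally uniform in $\kappa$, so (5) gives the same order. ∎

### A.5 Proof of Proposition 5.3

*Part 1.* Since $\sum_db_d|x|^d=(1-|x|)^{-r}$, expansion (6) gives

$$|F(1-x)|\le\Big(\frac{|1-x|}{1-|x|}\Big)^r.$$

Let $y=s+i\psi$ with $|\psi|<\pi/2$, and put $u=\cosh y$. Then

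$$\frac{|1-x|}{1-|x|}=\frac{|u+a|+|u-a|}{2\operatorname{Re}u}\le\frac{|u+1|+|u-1|}{2\operatorname{Re}u}=\frac1{\cos\psi}.$$

The inequality holds because $|u+a|+|u-a|$ is even and convex in $a$. The last equality uses $|u\pm1|=\cosh s\pm\cos\psi$ and $\operatorname{Re}u=\cosh s\cos\psi$.

Apply (9) with $N=2L/\pi$ and $\psi=\pi/2-r/N$. The assumption $r\le\omega L/2$ gives $\psi-\theta\ge\pi\omega/4$, so $\int_{\mathbb R+i\psi}|K_0|\le C_\kappa$. Also $\cos\psi\ge r/L$ and $e^{-N(\psi-\theta)}=\delta^\omega e^r$. Hence

$$\beta\le C_\kappa\delta^\omega(eL/r)^r,\qquad V\delta\le C_\kappa\delta^\omega.$$

The upper bound follows from $\Omega_\kappa(\delta)\le2\beta+V\delta$. The matching lower exponent follows from $\mathcal Y_0\subset\mathcal Y_r$ and Theorem 5.2.

*Part 2.* The response $z_1\cdots z_r$ belongs to $\mathcal Y_r$ and has lift one. Its dose curve $t^r$ is at most $\kappa^r\le\delta$ on $[0,\kappa]$.

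*Part 3.* Monotone submodular responses form an admissible model, because substitution preserves unions and intersections of treated sets. The model contains $|z|/k$ and $\min\{|z|/k,\kappa\}$, whose lifts differ by $1-\kappa$. As $k\to\infty$, the difference of their dose curves converges uniformly to $\max\{t-\kappa,0\}$. For large $k$ it is therefore at most $\delta$ on $[0,\kappa]$. ∎
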